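# Sharp subpolynomial rates for the global maximizer of a Markov chain Monte Carlo likelihood in variance component models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regular missing data models with a finite response space and $d$ independent Gaussian random effects, whose variances are unknown and not bounded away from zero. The likelihood is approximated by importance sampling along $m$ steps of a fixed reversible, geometrically ergodic Markov chain, and the approximation is maximized globally. We prove that no such chain and no positive instrumental density give an error $O_{\rm p}(\exp\{-a(\log m)^{1/d}\})$, for any $a>0$. Conversely, every rate $\exp\{-o((\log m)^{1/d})\}$ for the Monte Carlo error is attained by independent sampling from a suitable density. We also construct a reversible chain without a spectral gap for which the rate $m^{-1/2}$ holds.

## 1 Introduction

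The likelihood of a missing data model is an integral that usually has no closed form. Monte Carlo maximum likelihood replaces it by an importance sampling average, with one simulated sample serving all parameter values [5, 6, 7]. Mixed models with unknown variances are a standard application [10].

Geyer [6] proved convergence for fixed data under a Wald-type integrability condition. Cappé et al. [2] let the number $n$ of observations grow. They showed that their scheme needs exponentially many simulations unless a preliminary estimator is available. Sung and Geyer [15] approximated each term of the log-likelihood separately and obtained

$$
\Big(\frac Vn+\frac Wm\Big)^{-1/2}D\,(\hat\theta_n^m-\theta_\star)\to_{\rm d}\mathcal N(0,I)\tag{1.1}
$$

as $n$ and the Monte Carlo sample size $m$ tend to infinity. Miasojedow, Niemiro and Rejchel [11] extended (1.1) to reversible, geometrically ergodic Markov chains. Their theorem assumes that the maximizer $\hat\theta_n^m$ is consistent, and they verify this for a concave example.

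We ask how much of (1.1) survives when consistency has to be proved, in random effects models with $d$ unknown variances that may be arbitrarily small. For the chains allowed in [11], the attainable rates of the global maximizer turn out to be limited to $\exp\{-o((\log m)^{1/d})\}$, and all these rates occur. In particular, the hypotheses of [11] on the chain, on consistency and on second moments cannot hold together in these models.

The obstacle is a narrow peak of the approximate likelihood, created by one draw near zero. Related effects are classical for normal mixtures [8] and for the ratio of an empirical to a true distribution function near zero [4]. A spurious peak of a different origin is found for adaptive quadrature in [16]. Here the peak can be suppressed by changing the instrumental density, and our task is to find the least possible cost of doing so. Bounds for a single importance sampling integral, such as [3], do not detect this cost. I know of no earlier lower bound on the rate that covers all instrumental densities in these models.

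Section 2 specifies the models. Section 3 contains the lower bound, the matching constructions and an example. All proofs are in Section 4.

## 2 Description of the models

The missing data $y=(y(1),\dots,y(d))$ are independent centred normal variables with standard deviations $\sigma=(\sigma_1,\dots,\sigma_d)$. Their joint density is $\phi_\sigma$. The observation $x$ belongs to a finite set $\mathcal X$, and

$$
f(x,y|\theta)=p(x|y,\beta)\,\phi_\sigma(y),\qquad \theta=(\beta,\sigma)\in\Theta=\mathcal B\times(0,\bar\sigma]^d .
$$

Here $\mathcal B\subset\mathbb R^l$ is compact and $\bar\sigma<\infty$. We write $f(x|\theta)$ and $f(y|x,\theta)$ for the marginal and conditional densities. The data $X_1,\dots,X_n$ are i.i.d. from $g=f(\cdot|\theta_\star)$, where $\theta_\star=(\beta_\star,\sigma_\star)$ is interior to $\Theta$. Two regularity conditions are in force throughout.

**(M1)** The probabilities $p(x|y,\beta)$ are positive and continuous in $(y,\beta)$. For $\beta$ near $\beta_\star$, their first and second $\beta$-derivatives exist and are bounded and continuous in $(y,\beta)$.

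By (M1), $f(x|\theta)$ has a positive continuous extension to $\bar\Theta=\mathcal B\times[0,\bar\sigma]^d$.

**(M2)** The Fisher information $V$ at $\theta_\star$ is nonsingular, and $\theta_\star$ is the only point of $\bar\Theta$ with $f(\cdot|\theta)=g$.

The exact maximum likelihood estimator $\hat\theta_n$ over $\bar\Theta$ is then consistent and asymptotically normal.

Let $(Y^k)_{k\ge1}$ be a Markov chain on $\mathbb R^d$, independent of the data, whose stationary law $\pi$ has a density $h>0$. As in [11, 15], put

$$
f_m(x|\theta)=\frac1m\sum_{k=1}^m\frac{f(x,Y^k|\theta)}{h(Y^k)},\qquad
\bar\ell_n^m(\theta)=\frac1n\sum_{i=1}^n\log f_m(X_i|\theta).
$$

The estimator $\hat\theta_n^m=(\hat\beta,\hat\sigma)$ is any measurable maximizer of $\bar\ell_n^m$ over $\Theta$. It exists almost surely, because $\bar\ell_n^m\to-\infty$ as $\min_j\sigma_j\to0$.

## 3 Main results

Let $P$ be the transition operator and $\Pi$ the operator of averaging with respect to $\pi$. A reversible, geometrically ergodic chain satisfies $\rho=\|P-\Pi\|_{L^2(\pi)}<1$ [14], and $1-\rho$ is its spectral gap. We use the notation

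$$
\begin{aligned}
&\varepsilon_m(a)=\exp\{-a(\log m)^{1/d}\},\qquad
K=\min_{\beta\in\mathcal B}\sum_x g(x)\log\frac{g(x)}{p(x|0,\beta)},\\
&\Psi(y|x)=\frac{\nabla f(y|x,\theta_\star)}{h(y)},\qquad \bar\Psi(y)=\sum_xg(x)\Psi(y|x).
\end{aligned}
$$

**Theorem 3.1.** *Assume the following.*

1. *The chain is homogeneous, reversible and geometrically ergodic, with spectral gap $1-\rho$. Its initial law has a density. Neither the kernel nor the initial law depends on $m$.*
2. *We have $n=n_m\to\infty$, and $\tilde\theta_m$ is a function of the observed data with $\tilde\theta_m\to_{\rm p}\theta_\star$. For instance, $\tilde\theta_m=\theta_\star$ or $\tilde\theta_m=\hat\theta_n$.*

*Then, for every $0<a\le1/5$,*

$$
\limsup_{m\to\infty}\mathbb P\big(|\hat\theta_n^m-\tilde\theta_m|>\varepsilon_m(a)\big)\ \ge\ \frac{e^{-K}}{8\cdot7^d\,d!}\,(1-\rho)\,a^d .
$$

The theorem places no smoothness, tail or moment condition on $h$, which may even be chosen with knowledge of $\theta_\star$. It excludes an error $O_{\rm p}(\varepsilon_m(a))$ for every $a>0$, and hence every polynomial rate. Taking $n_m=m$ shows that (1.1) fails. Taking $n_m=\lceil\exp\{(A^{-1}\log m)^{1/d}\}\rceil$, with $A$ arbitrarily large, shows that $\sqrt n$-consistency fails even with about $\exp\{A(\log n)^d\}$ simulations.

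**Corollary 3.2.** *Under Assumption 1 of Theorem 3.1, suppose that $\hat\theta_n^m\to_{\rm p}\theta_\star$ for some sequence $n_m\to\infty$. Then $\mathbb E_{Y\sim h,X\sim g}|\Psi(Y|X)|^2=\infty$.*

Thus the missing data versions of Assumptions 1, 3 and 5 in the main theorem of [11] are incompatible in every model of Section 2.

The next result shows that the lower bound is sharp. The samplers may depend on the model and on $\theta_\star$, but not on $n$ or $m$. All of them start from $\pi$.

**Theorem 3.3.**

*(a) Let $\epsilon_m\to0$ with $\log(1/\epsilon_m)=o((\log m)^{1/d})$. There is a density $h>0$ such that i.i.d. sampling from $h$ gives $\mathbb P(|\hat\theta_n^m-\hat\theta_n|>\epsilon_m)\to0$ as $n,m\to\infty$.*

*(b) Let $0<a\le1/5$ and $0\le\rho<1$. There is a chain satisfying Assumption 1, with gap $1-\rho$, such that for all $n_m\to\infty$*

$$
\limsup_{m\to\infty}\mathbb P\big(|\hat\theta_n^m-\hat\theta_n|>\varepsilon_m(a)\big)\le C\,(1-\rho)\,a^d\,\log\frac e{1-\rho}.
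$$

*The constant $C$ depends only on the model and $\theta_\star$.*

*(c) There is a reversible ergodic chain, not geometrically ergodic, such that as $n,m\to\infty$*

$$
V(\hat\theta_n^m-\theta_\star)=\frac1n\sum_{i=1}^n\nabla\log f(X_i|\theta_\star)+\frac1m\sum_{k=1}^m\bar\Psi(Y^k)+o_{\rm p}(n^{-1/2}+m^{-1/2}).
$$

*Moreover, $m^{-1/2}\sum_{k\le m}\bar\Psi(Y^k)\to_{\rm d}\mathcal N(0,W)$, where $W={\rm VAR}_h\bar\Psi(Y^1)+2\sum_{k\ge2}{\rm COV}_h(\bar\Psi(Y^1),\bar\Psi(Y^k))$. Hence (1.1) holds with $D=-V$ whenever $W$ is nonsingular.*

For a fixed gap, the least limiting probability of missing the accuracy $\varepsilon_m(a)$ is therefore of exact order $a^d$. Its dependence on the gap is linear up to a logarithmic factor, which I do not know how to remove. Part (c) shows that Theorem 3.1 needs the gap.

The lower bound concerns the estimator defined in Section 2. It does not apply to local maximizers, to variances bounded away from zero, or to samplers that change with $m$. Nor does it apply when the standardized effects $y(j)/\sigma_j$ are simulated in place of $y$.

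**Example 3.4.** Consider a probit mixed model with design points $(u_t,v_t)\in\mathbb R^l\times\mathbb R^d$, $t=1,\dots,t_0$. At each point we observe two binary responses. Given $y$, all responses are independent, with success probabilities $\Phi(\beta'u_t+y'v_t)$. Condition (M1) is clear.

Put $s_t=\sum_j\sigma_j^2v_t(j)^2$. The $t$-th pair is obtained by thresholding, at $\beta'u_t/\sqrt{1+s_t}$, a standard bivariate normal vector with correlation $s_t/(1+s_t)$. The orthant probability has a positive derivative in the correlation. So the law of the pair determines $(\beta'u_t,s_t)$, with a nonsingular Jacobian. Hence (M2) holds if the vectors $u_t$ span $\mathbb R^l$ and the vectors $(v_t(j)^2)_{j\le d}$ span $\mathbb R^d$.

Suppose that Assumption 1 holds and that $h$ is continuous and positive at zero. The set $H_m$ of Lemma 4.1 below then satisfies $m\pi(H_m)\to2c_0/A$ if $d=1$, and $m\pi(H_m)\asymp(\log m)^{d-1}$ if $d\ge2$. Here $c_0=(2\pi e)^{-1/2}$, and $A>e^K$ is arbitrary. Consequently $\min_j\hat\sigma_j\to_{\rm p}0$ when $d\ge2$. When $d=1$,

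$$
\liminf_{n,m\to\infty}\mathbb P(\hat\sigma<\sigma_0)\ge1-\exp\{-2c_0e^{-K}(1-\rho)\}\qquad\text{for every }\sigma_0>0 .
$$

For a single pair with a random intercept and $(\beta_\star,\sigma_\star)=(0,1)$, we have $g=(\frac13,\frac16,\frac16,\frac13)$ and $K\approx0.0566$. With independent sampling, the last bound exceeds $0.36$.

## 4 Proofs

Below, $c$ and $C$ denote positive constants that do not depend on $n,m$, and "w.h.p." means with probability tending to one. Let $\hat g$ be the empirical law of the data. Put

$$
\begin{aligned}
&\mu_m=\frac1m\sum_{k=1}^m\frac{\delta_{Y^k}}{h(Y^k)},\qquad \ell(\theta)=\sum_xg(x)\log f(x|\theta),\\
&F(y)=\prod_{j=1}^d\frac1{|y(j)|},\qquad E(y)=e^{-\sum_j|y(j)|},\qquad Q_\tau=[-\tau,\tau]^d .
\end{aligned}
$$

Fix a small closed ball $\mathcal U$ around $\theta_\star$ on which $\nabla^2\ell$ is negative definite. For $\theta\in\mathcal U$, the function $f(x,y|\theta)$ and its first two $\theta$-derivatives are bounded by $CE(y)$.

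The uniform law of large numbers holds for ergodic sequences, continuous integrands with an integrable envelope, and compact parameter sets. It gives two facts.

- **(U1)** $\bar\ell_n^m\to_{\rm p}\ell$ uniformly on $\{\theta\in\Theta:\min_j\sigma_j\ge\sigma_0\}$, for each $\sigma_0>0$.
- **(U2)** $f_m$, $\bar\ell_n^m$ and their first two derivatives converge in probability, uniformly on $\mathcal U$, to $f$, $\ell$ and their derivatives.

Under Assumption 1, the law of $Y^k$ tends to $\pi$ in total variation. The same holds for $P^k(y,\cdot)$ for $\pi$-almost every $y$.

The lower bound rests on two lemmas, whose proofs are postponed to Section 4.3.

**Lemma 4.1.** *Let Assumption 1 hold, let $A>e^K$, and let $\tau>0$ be small enough. Put $H_m=\{y\in Q_\tau:\ c_0^dF(y)>Am\,h(y)\}$. For every $\sigma_0>0$, as $n,m\to\infty$,*

$$
\mathbb P\big(\min_j\hat\sigma_j<\sigma_0\big)\ge1-\exp\{-(1-o(1))(1-\rho)\,m\pi(H_m)\}-o(1).
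$$

**Lemma 4.2.** *Let $\|P-\Pi\|_{L^2(\pi)}\le\rho<1$. Start the chain at a point $Y^0=y$ with $\sup_B|P^{\lfloor b/2\rfloor}(y,B)-\pi(B)|\le1/10$. Let $\xi$ be a real function with $\pi(|\xi|\le R)\ge1/2$. If $\sum_{k=1}^b\xi(Y^k)$ falls in some fixed interval of length $2R$ with probability at least $9/10$, then $\pi(|\xi|>5R)\le C(\rho)/b$.*

Lemma 4.2 is an inequality of Kolmogorov–Rogozin type. Its proof uses the Fourier operator method of Nagaev [12]. See [13] for related Littlewood–Offord bounds.

### 4.1 The lower bound

*Proof of Theorem 3.1.* We first show that $F/h$ must have a light tail near zero. Next we show that accuracy prevents $h$ from being small on a large set. The last step compares these two requirements.

Write $\varepsilon_m=\varepsilon_m(a)$, and let $\delta$ be the upper limit in the theorem. We may assume $\delta\le1/40$. Direct differentiation gives

$$
\partial_{\sigma_1}f(0|x,\theta_\star)=-f(0|x,\theta_\star)\,\frac{\mathbb E[Y(1)^2\,|\,X=x]}{\sigma_{\star,1}^3}<0 ,
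$$

where $(X,Y)\sim f(\cdot,\cdot|\theta_\star)$. Take $A=2e^K$. Choose $\tau\le1$ so small that Lemma 4.1 applies and

$$
\partial_{\sigma_1}f(y|x,\theta_\star)\le-c\qquad(y\in Q_\tau,\ x\in\mathcal X).\tag{4.1}
$$

**Step 1.** Put $U=\mathbf 1_{Q_\tau}F/h$, so that $H_m=\{U>Ac_0^{-d}m\}$. Apply Lemma 4.1 with $\sigma_0<\min_j\sigma_{\star,j}$. It gives

$$
(1-\rho)\limsup_m m\pi(H_m)\le-\log(1-\delta)\le2\delta .
$$

Therefore

$$
\Lambda:=\limsup_{u\to\infty}u\,\pi(U>u)\le\frac{4e^K\delta}{c_0^d(1-\rho)} .\tag{4.2}
$$

**Step 2.** We claim that for all large $M$ of the form $2^j$,

$$
{\rm Leb}\{y\in Q_\tau:1/h(y)>M\}\le C\varepsilon_M^{1/3}.\tag{4.3}
$$

Sampling errors from different regions might cancel, so a bound on a bias term would not suffice. Instead we isolate the fluctuation caused by the last $b=\lfloor m\sqrt{\varepsilon_m}\rfloor$ draws. Note that $b\to\infty$ and $b/m\to0$.

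We may assume $\tilde\theta_m\in\mathcal U$, since this holds w.h.p. Let $G=\partial_{\sigma_1}\bar\ell_n^m(\tilde\theta_m)$. The gradient vanishes at an interior maximizer, and by (U2) the Hessian is bounded on $\mathcal U$ w.h.p. Hence

$$
\mathbb P(|G|>C\varepsilon_m)\le\delta+o(1).\tag{4.4}
$$

Split $\mu_m=\mu^0+\mu^1$, where $\mu^1$ consists of the last $b$ terms. Let $f_x(y)=f(x,y|\tilde\theta_m)$, and let $\dot f_x$ be the corresponding $\sigma_1$-derivative. Put $w_x=\mu^0(f_x)$ and $\dot w_x=\mu^0(\dot f_x)$. Then

$$
G=\sum_x\hat g(x)\,\frac{\dot w_x+\mu^1(\dot f_x)}{w_x+\mu^1(f_x)} .
$$

By (U2), $w_x\to_{\rm p}g(x)$ and $\dot w_x\to_{\rm p}\partial_{\sigma_1}f(x|\theta_\star)$. The law of the last $b$ draws is within $o(1)$ of the stationary one in total variation. So the ergodic theorem gives $\mu^1(E)\le Cb/m$ w.h.p. Since $(b/m)^2\le\varepsilon_m$, Taylor's formula yields, w.h.p.,

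$$
|G-G^0-\mu^1(\psi)|\le C\varepsilon_m,\tag{4.5}
$$

where

$$
G^0=\sum_x\hat g(x)\frac{\dot w_x}{w_x},\qquad
\psi=\sum_x\hat g(x)\Big(\frac{\dot f_x}{w_x}-\frac{\dot w_xf_x}{w_x^2}\Big).
$$

Both $G^0$ and $\psi$ are measurable with respect to $\mathcal F=\sigma(X_1,\dots,X_n,Y^1,\dots,Y^{m-b})$. Uniformly on $Q_\tau$, the function $\psi$ tends in probability to $\sum_xg(x)\partial_{\sigma_1}f(\cdot|x,\theta_\star)$. In view of (4.1), the following hold w.h.p.:

$$
|\psi|\ge c\ \text{ on }Q_\tau,\qquad \int|\psi|\le C,\qquad \sup_B|P^{\lfloor b/2\rfloor}(Y^{m-b},B)-\pi(B)|\le\tfrac1{10}.\tag{4.6}
$$

Put $\xi=\psi/h$ and $R=Cm\varepsilon_m$ with $C$ large. By (4.4) and (4.5), the event

$$
\Big|\sum_{k=m-b+1}^m\xi(Y^k)+mG^0\Big|>R
$$

has probability at most $1/40+o(1)$. By Markov's inequality, its conditional probability given $\mathcal F$ is at most $1/10$ with probability at least $3/4-o(1)$. For every large $m$ we can therefore fix a realization of the past for which this bound and (4.6) both hold.

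For this realization $\xi$ is a deterministic function. Also $\pi(|\xi|\le R)\ge1/2$, because $\pi(|\xi|)=\int|\psi|\le C$ and $R\to\infty$. Lemma 4.2 and the first part of (4.6) now give

$$
\pi\{y\in Q_\tau:1/h(y)>C_1m\varepsilon_m\}\le\frac C{m\sqrt{\varepsilon_m}}\qquad\text{for all large }m .
$$

Let $u_i=C_12^i\varepsilon_{2^i}$. Then $u_i\to\infty$ and $u_{i+1}\le2u_i$. For large $i$ we have $u_i\le2^i$ and

$$
{\rm Leb}\{y\in Q_\tau:u_i<1/h(y)\le u_{i+1}\}\le2u_i\,\pi\{y\in Q_\tau:1/h(y)>u_i\}\le C\sqrt{\varepsilon_{2^i}} .
$$

Summing over $i\ge j$ proves (4.3), because $\sum_i\varepsilon_{2^i}^{1/6}<\infty$.

**Step 3.** Let $M=2^j\to\infty$ and $T=\varepsilon_M^{-1/3}$. Then $T\le M$ and $(\log T)^d=(a/3)^d\log M$. In each orthant, the substitution $z_i=-\log|y(i)|$ turns $F(y)dy$ into Lebesgue measure and turns $Q_\tau\cap\{F\le T\}$ into a simplex. Thus

$$
\int_{Q_\tau\cap\{F\le T\}}F(y)\,dy=\frac{2^d}{d!}\big(\log T+d\log\tau\big)^d=\Big(\frac{(2a/3)^d}{d!}+o(1)\Big)\log M .
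$$

By (4.3), removing the set $\{1/h>M\}$ reduces this integral by at most $T\cdot C/T=C$. On what remains, $U\le MT\le M^2$. Since $U\,d\pi=F\,dy$ on $Q_\tau$, we obtain

$$
\Big(\frac{(2a/3)^d}{d!}+o(1)\Big)\log M\le\int_{\{U\le M^2\}}U\,d\pi\le\int_0^{M^2}\pi(U>u)\,du\le(2\Lambda+o(1))\log M .
$$

Hence $\Lambda\ge(2a/3)^d/(2\,d!)$. Together with (4.2) and $2c_0/3>1/7$, this proves the theorem. ∎

*Proof of Corollary 3.2.* By consistency and Lemma 4.1, $\Lambda=0$. If the second moment were finite, (4.1) would give $\int_{Q_\tau}1/h<\infty$. The left side of (4.3) would then be at most $C/M$, so (4.3) would hold with $a=1/5$. Step 3 would give $\Lambda>0$, a contradiction. ∎

### 4.2 The constructions

*Proof of Theorem 3.3.* We divide the space into tiles on which the integrands vary little. We then build a chain that rarely overestimates the measure of any tile. This excludes spurious maxima, and the rest is a local analysis.

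**Tiles.** By (M2) and compactness, we can fix $\eta\in(0,1)$ such that

$$
\sup_{\theta\in\bar\Theta\setminus\mathcal U}\ \sum_xg(x)\log\big[(1+4\eta)(f(x|\theta)+\eta)\big]<\ell(\theta_\star).\tag{4.7}
$$

Let $\lambda(dy)=F(y)dy$. This measure is invariant under coordinatewise scaling. For $\kappa\in(0,1]$, a *tile* is the part of one orthant where $\log|y(j)|\in[i_j\kappa,(i_j+1)\kappa)$ for all $j$, with $i_1,\dots,i_d\in\mathbb Z$. Each tile $I$ has $\lambda(I)=\kappa^d$. We fix $\kappa$ so small that

$$
\sum_I\lambda(I)\sup_{y\in I}\frac{f(x,y|\theta)}{F(y)}\le f(x|\theta)+\eta\qquad(x\in\mathcal X,\ \theta\in\Theta).\tag{4.8}
$$

To see that this is possible, let $\omega=\phi_{(1,\dots,1)}/F$ and substitute $y=\sigma v$, with products taken coordinatewise. The sum in (4.8) exceeds $f(x|\theta)$ by at most

$$
\int\sup_{\theta\in\bar\Theta,\ |u|_\infty\le\kappa}\big|p(x|\sigma ve^u,\beta)\,\omega(ve^u)-p(x|\sigma v,\beta)\,\omega(v)\big|\,\lambda(dv).
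$$

The integrand tends to zero with $\kappa$, by continuity and compactness. It is dominated by the $\lambda$-integrable function $2\sup_{|u|_\infty\le1}\omega(ve^u)$. So the integral tends to zero.

Enumerate the tiles $I_1,I_2,\dots$ in nondecreasing order of $\max_j|i_j|$. Since $te^{-t}\le e^{-|\log t|}$ for $t>0$,

$$
\sup_{I_i}E/F\le C\exp(-c\,i^{1/d}).\tag{4.9}
$$

**The chain.** Choose positive integers $L_r$, nondecreasing positive integers $J_r$, and real numbers $N_r\ge L_r\log(eL_r)$. Group consecutive tiles into *blocks*, with $L_r$ tiles in block $r$. Cut every tile of block $r$ into $J_r$ pieces of equal $\lambda$-measure. The union of the $j$-th pieces of all tiles in a block is called a *cell*.

Number the cells $\mathcal C_1,\mathcal C_2,\dots$ block by block, and write $L(s),J(s),N(s)$ for the parameters of the block containing $\mathcal C_s$. Let $h_s$ be the density of $\lambda$ restricted to $\mathcal C_s$ and normalized. Put $\nu_s=(e-1)e^{-s}$ and $\nu=\sum_s\nu_sh_s$. In all our choices, $\bar N=\sum_s\nu_sN(s)$ is finite.

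From a point of $\mathcal C_s$, the next state is drawn from $\nu$ with probability $1/N(s)$, and from $h_s$ otherwise. Define

$$
h(y)=\frac{\nu_sN(s)}{\bar N}\,h_s(y)=\frac{\nu_sN(s)J(s)}{\bar N\kappa^dL(s)}\,F(y),\qquad y\in\mathcal C_s .\tag{4.10}
$$

Then

$$
\bar N\,\pi(dy)P(y,dy')=\Big[\nu(y)\nu(y')+\sum_s\nu_s(N(s)-1)h_s(y)h_s(y')\Big]dy\,dy' .\tag{4.11}
$$

So the chain is reversible with stationary density $h$, and $P$ is positive semidefinite. The chain is ergodic because it regenerates from $\nu$.

If $N_r=N$ for all $r$, then $P=N^{-1}\Pi+(1-N^{-1})\mathbb E_\pi[\,\cdot\,|\,\text{cell}]$. This chain is uniformly ergodic with gap $1/N$, and for $N=1$ it is i.i.d.

**Lemma 4.3.** *Let $J_\infty=\lim J_r\le\infty$. With an absolute constant $C$,*

$$
\limsup_{m\to\infty}\mathbb P\Big(\int_IF\,d\mu_m>(1+4\eta)\lambda(I)\ \text{for some tile }I\Big)\le\frac C{\eta^2J_\infty}.
$$

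Outside the event in this lemma, (4.8) gives $f_m(x|\theta)\le(1+4\eta)(f(x|\theta)+\eta)$ for all $x$ and $\theta$. Let $\check\theta$ maximize $\bar\ell_n^m$ over $\mathcal U$. By (U2), $\check\theta$ is consistent and w.h.p. unique. From (4.7) we conclude that

$$
\limsup_{n,m\to\infty}\mathbb P(\hat\theta_n^m\ne\check\theta)\le C/J_\infty,\tag{4.12}
$$

where $C$ depends only on the model and $\theta_\star$.

**Parts (a) and (b).** Take constant sequences $L_r=L$ and $N_r=N$. W.h.p., $\bar\ell_n^m$ is strongly concave on $\mathcal U$ and the exact score vanishes at $\hat\theta_n$. Hence, w.h.p.,

$$
|\check\theta-\hat\theta_n|\le C|\nabla\bar\ell_n^m(\hat\theta_n)|\le C\sum_x\big(|f_m-f|+|\nabla f_m-\nabla f|\big)(x|\hat\theta_n).
$$

The estimator $\hat\theta_n$ is independent of the chain. It therefore suffices to bound $\mathbb E|\mu_m(\chi)-\int\chi|$ uniformly over functions with $|\chi|\le E$.

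Let $s_1=\lfloor\frac12\log m\rfloor$. Write $\chi=\chi_1+\chi_2$, where $\chi_1$ is the restriction of $\chi$ to the first $s_1$ cells. By (4.10), $|\chi_1|/h\le C\sqrt m$. The spectral gap then gives

$$
{\rm VAR}\,\mu_m(\chi_1)\le\frac{2N}m\int\frac{\chi_1^2}h\le Cm^{-1/2}.
$$

The first $s_1$ cells cover at least the first $L\lfloor s_1/J_{s_1}\rfloor$ tiles. Also $\mathbb E|\mu_m(\chi_2)-\int\chi_2|\le2\int|\chi_2|$. Summing (4.9) over the remaining tiles, we get

$$
|\check\theta-\hat\theta_n|=O_{\rm p}\Big(m^{-1/4}+\exp\big\{-c_1(L\log m/J_{s_1})^{1/d}\big\}\Big).\tag{4.13}
$$

Here $c_1>0$ depends only on $\kappa$ and $d$.

For (a), take $L=N=1$. Assuming, as we may, that $0<\epsilon_m<1$, put

$$
\zeta_s=\sup_{m\ge e^{2s}}\frac{(\log1/\epsilon_m)^d}{\log m},\qquad J_s=\max\big(1,\lfloor\zeta_s^{-1/2}\rfloor\big).
$$

Then $\zeta_s$ decreases to zero, so $J_\infty=\infty$. For large $m$, both terms in (4.13) are at most $\epsilon_m^2$. Now (4.12) proves (a).

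For (b), take $N=1/(1-\rho)$, $L=\lfloor N/\log(eN)\rfloor\ge1$ and $J_r=J=\lfloor L(c_1/2a)^d\rfloor$. If $J=0$, the asserted bound exceeds one for a suitable $C$, and any chain with the given gap will do. Otherwise, (4.13) is $O_{\rm p}(m^{-1/4}+\varepsilon_m(a)^2)=o_{\rm p}(\varepsilon_m(a))$. The right side of (4.12) is at most $Ca^d/L\le Ca^d\log(eN)/N$. This proves (b).

**Part (c).** Take $J_r=r$, $L_r=r^{2d}$ and $N_r=L_r^2$. By (4.12), $\hat\theta_n^m=\check\theta$ w.h.p. In block $r$, the cell indices satisfy $r\le s\le r^2$ and the tile indices are at least $c\,r^{2d+1}$. For $|\chi|\le CE$, formulas (4.9) and (4.10) give

$$
|\chi|/h\le C\exp(r^2-c\,r^{2+1/d})\qquad\text{on block }r .
$$

So $\xi=\chi/h-\int\chi$ is bounded and centred.

Regard $N$ as a function of $y$. It belongs to $L^2(\nu)$, and $h=N\nu/\bar N$. By the Cauchy–Schwarz inequality and (4.11), every $v\in L^2(\pi)$ satisfies

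$$
|\langle\xi,v\rangle_\pi|=\frac1{\bar N}\Big|\int N\xi\,(v-\nu(v))\,d\nu\Big|\le C({\rm VAR}_\nu v)^{1/2}\le C\langle v,(I-P)v\rangle_\pi^{1/2}.
$$

The theorem of Kipnis and Varadhan [9] states that, for a stationary ergodic reversible chain and a centred $\xi\in L^2(\pi)$, this inequality implies the central limit theorem. Since $P$ is positive semidefinite, the limiting variance equals the usual covariance series.

Consequently $f_m-f$ and $\nabla f_m-\nabla f$ are $O_{\rm p}(m^{-1/2})$ at $\theta_\star$, and the stated limit theorem holds for $\bar\Psi$. Expanding the finite sum $\sum_x\hat g(x)\nabla f_m/f_m$ gives

$$
\nabla\bar\ell_n^m(\theta_\star)=\frac1n\sum_{i=1}^n\nabla\log f(X_i|\theta_\star)+\frac1m\sum_{k=1}^m\bar\Psi(Y^k)+O_{\rm p}\Big(\frac1m+\frac1{\sqrt{nm}}\Big).
$$

The expansion in (c) follows from (U2) and $\nabla^2\ell(\theta_\star)=-V$. Its two leading terms are independent, which yields (1.1) when $W$ is nonsingular. By Theorem 3.1, the chain is not geometrically ergodic. ∎

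### 4.3 Proofs of the lemmas

*Proof of Lemma 4.1.* Let $\beta_0$ attain the minimum defining $K$, and let $\tau\le\bar\sigma$. Suppose that one of the first $m$ draws is a point $y\in H_m$. For $\sigma=(|y(1)|,\dots,|y(d)|)$ we have $\phi_\sigma(y)=c_0^dF(y)$. This draw alone gives $f_m(x|\beta_0,\sigma)\ge A\,p(x|y,\beta_0)$ for every $x$, so

$$
\sup_\Theta\bar\ell_n^m\ge\log A+\inf_{y\in Q_\tau}\sum_x\hat g(x)\log p(x|y,\beta_0).
$$

For small $\tau$, the right side exceeds $\ell(\theta_\star)+\frac12(\log A-K)$ w.h.p. By (U1), the supremum of $\bar\ell_n^m$ over $\{\min_j\sigma_j\ge\sigma_0\}$ is at most $\ell(\theta_\star)+o_{\rm p}(1)$. Apart from an event of probability $o(1)$, a visit to $H_m$ therefore forces $\min_j\hat\sigma_j<\sigma_0$.

To bound the probability of a visit, we use the argument familiar from expander walks [1]. If $v$ vanishes on $H_m$, then $|\pi(v)|^2\le(1-\pi(H_m))\|v\|^2$, and so

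$$
|\langle v,Pv\rangle_\pi|\le\rho\|v\|^2+(1-\rho)|\pi(v)|^2\le\big(1-(1-\rho)\pi(H_m)\big)\|v\|^2 .
$$

By self-adjointness, this bounds the norm of $P$ restricted to $H_m^c$. The stationary chain thus avoids $H_m$ during $j$ steps with probability at most $\exp\{-(j-1)(1-\rho)\pi(H_m)\}$. After the first $\lfloor\sqrt m\rfloor$ draws are discarded, our chain is within $o(1)$ of the stationary one in total variation. The lemma follows. ∎

*Proof of Lemma 4.2.* We may assume $b\ge4$. Norms and variances below refer to complex $L^2(\pi)$. Let $u$ be a function of modulus one, regarded also as a multiplication operator. We first show that

$$
\|PuP\|^2\le\Big(1+\frac{1-\rho^2}3\,{\rm VAR}\,u\Big)^{-1}.\tag{4.14}
$$

Given $v$, put $v_1=Pv$, $v_2=uv_1$ and $v_3=Pv_2$. Apply the inequality $\|Pv\|^2\le\|v\|^2-(1-\rho^2){\rm VAR}\,v$ to $v$ and to $v_2$. Since ${\rm VAR}\,v_1\le{\rm VAR}\,v$, we obtain

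$$
\|v\|^2-\|v_3\|^2\ge(1-\rho^2)({\rm VAR}\,v_1+{\rm VAR}\,v_2).
$$

The identity $\pi(v_1)u=v_2-u(v_1-\pi(v_1))$ implies $|\pi(v_1)|^2{\rm VAR}\,u\le2({\rm VAR}\,v_1+{\rm VAR}\,v_2)$. As ${\rm VAR}\,u\le1$,

$$
\|v_3\|^2\,{\rm VAR}\,u\le\|v_1\|^2\,{\rm VAR}\,u\le3({\rm VAR}\,v_1+{\rm VAR}\,v_2).
$$

The last two displays give (4.14).

Now let $S=\sum_{k=1}^b\xi(Y^k)$, $0\le t\le1/(2R)$ and $u=e^{it\xi}$. The concentration assumption gives $|\mathbb Ee^{itS}|\ge0.9\cos(1/2)-0.1>0.6$. Put $j=\lfloor b/2\rfloor$ and $v=(Pu)^{b-j}\mathbf 1$, so that $|v|\le1$. By the Markov property,

$$
0.6<|\mathbb Ee^{itS}|\le\mathbb E|v(Y^j)|\le\|v\|+0.1\le\|PuP\|^{b/8}+0.1 .
$$

Together with (4.14), this yields ${\rm VAR}\,u\le C(\rho)/b$.

Let $Z=\xi(Y)-\xi(Y')$ for independent $Y,Y'\sim\pi$. Then ${\rm VAR}\,u=\mathbb E(1-\cos tZ)$. Averaging over $t\in[0,1/(2R)]$ gives $\mathbb P(|Z|\ge4R)\le2C(\rho)/b$. Finally, $\mathbb P(|Z|\ge4R)\ge\frac12\pi(|\xi|>5R)$. ∎

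*Proof of Lemma 4.3.* The regenerations divide the path into an initial segment and i.i.d. tours. A tour lies in $\mathcal C_s$ with probability $\nu_s$. It then has a geometric length with mean $N(s)$, and its points are i.i.d. from $h_s$.

The initial segment adds $O_{\rm p}(1/m)$ to $\int_IF\,d\mu_m$, uniformly in $I$. W.h.p., the rest of the first $m$ draws belong to the first $m'=\lceil(1+\eta)m/\bar N\rceil$ tours. For a tile $I$ in the block of $\mathcal C_s$, let $n_{s,I}$ count the points of these tours in $\mathcal C_s\cap I$. Put

$$
Z_{s,I}=\frac{L(s)\,n_{s,I}}{m'\nu_sN(s)},\qquad \Delta_s=\max_I|Z_{s,I}-1| .
$$

By (4.10), w.h.p. and simultaneously for all $r$ and all tiles $I$ of block $r$,

$$
\frac1{\lambda(I)}\int_IF\,d\mu_m\le(1+\eta+o(1))\,\frac1{J_r}\sum_{s\text{ in block }r}Z_{s,I}+o_{\rm p}(1).\tag{4.15}
$$

We claim that

$$
\mathbb E\Delta_s^2\le\frac C{m'\nu_s}.\tag{4.16}
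$$

Write $L=L(s)$, $N=N(s)$ and $n_s=\sum_In_{s,I}$. Then

$$
\mathbb En_s=m'\nu_sN,\qquad {\rm VAR}\,n_s\le2m'\nu_sN^2,\qquad \mathbb P(n_s>0)\le m'\nu_s .
$$

Given $n_s$, the $L$ counts are multinomial with equal probabilities. Bernstein's inequality and a union bound give

$$
\mathbb E\Big[\max_I\big(n_{s,I}-n_s/L\big)^2\,\Big|\,n_s\Big]\le C\Big(\frac{n_s\log(eL)}L+\log^2(eL)\,\mathbf 1_{\{n_s>0\}}\Big).
$$

Therefore

$$
\mathbb E\Delta_s^2\le\frac C{m'\nu_s}\Big(1+\frac{L\log(eL)}N+\frac{L^2\log^2(eL)}{N^2}\Big),
$$

and (4.16) follows from $N\ge L\log(eL)$.

Fix an integer $J\le J_\infty$. Only finitely many tiles lie in blocks with $J_r<J$, and the ergodic theorem takes care of them. Let $s_0$ be the largest $s$ with $m'\nu_s\ge1/J$. With probability at least $1-2/J$, none of the $m'$ tours lies in a cell with $s>s_0$. On this event, all the averages in (4.15) with $J_r\ge J$ are at most $1+J^{-1}\sum_{s\le s_0}\Delta_s$. By (4.16) and the geometric decay of $\nu_s$,

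$$
\Big\|\frac1J\sum_{s\le s_0}\Delta_s\Big\|_{L^2}\le\frac CJ\sum_{s\le s_0}(m'\nu_s)^{-1/2}\le\frac C{\sqrt J}.
$$

So the averages exceed $1+\eta$ with probability at most $C/(\eta^2J)$. Since $(1+\eta)^2<1+4\eta$, the lemma follows on taking $J=J_\infty$, or on letting $J\to\infty$ if $J_\infty=\infty$. ∎

## References

[1] Alon, N., Feige, U., Wigderson, A. and Zuckerman, D. (1995). Derandomized graph products. *Comput. Complexity* 5, 60–75.

[2] Cappé, O., Douc, R., Moulines, E. and Robert, C. (2002). On the convergence of the Monte Carlo maximum likelihood method for latent variable models. *Scand. J. Statist.* 29, 615–635.

[3] Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

[4] Daniels, H. E. (1945). The statistical theory of the strength of bundles of threads. I. *Proc. Roy. Soc. London A* 183, 405–435.

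[5] Gelfand, A. E. and Carlin, B. P. (1993). Maximum-likelihood estimation for constrained- or missing-data models. *Canad. J. Statist.* 21, 303–311.

[6] Geyer, C. J. (1994). On the convergence of Monte Carlo maximum likelihood calculations. *J. R. Statist. Soc. B* 56, 261–274.

[7] Geyer, C. J. and Thompson, E. A. (1992). Constrained Monte Carlo maximum likelihood for dependent data. *J. R. Statist. Soc. B* 54, 657–699.

[8] Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* 27, 887–906.

[9] Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1–19.

[10] McCulloch, C. E. (1997). Maximum likelihood algorithms for generalized linear mixed models. *J. Amer. Statist. Assoc.* 92, 162–170.

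[11] Miasojedow, B., Niemiro, W. and Rejchel, W. (2018). Asymptotics of maximum likelihood estimators based on Markov chain Monte Carlo methods. arXiv:1808.02721.

[12] Nagaev, S. V. (1957). Some limit theorems for stationary Markov chains. *Theory Probab. Appl.* 2, 378–406.

[13] Rao, S. (2019). The Littlewood–Offord problem for Markov chains. arXiv:1904.13019.

[14] Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Comm. Probab.* 2, 13–25.

[15] Sung, Y. J. and Geyer, C. J. (2007). Monte Carlo likelihood inference for missing data models. *Ann. Statist.* 35, 990–1011.

[16] Inconsistent likelihood maximization by adaptive quadrature at vanishing curvature (2026). arXiv:2612.37282.
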